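\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Nq}{N_{\mathrm{quad}}}
\newcommand{\Ni}{N_{\mathrm{ind}}}
\newcommand{\km}{\kappa_{\mathrm{mart}}}
\newcommand{\ki}{\kappa_{\mathrm{ind}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{The Exact Noise Floor of the\\ Stochastic Proximal Point Algorithm with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

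\begin{document}
\maketitle

\begin{abstract}
On quadratics, the stochastic proximal point algorithm with momentum (SPPAM) is stable for a large set of step sizes $\eta$ and momenta $\beta$, including negative values of both. We ask whether quadratics also predict its noise floor, the long-run mean squared distance to the minimizer. We compute the worst-case floor over all strongly convex functions, smooth or not, at every stable pair $(\eta,\beta)$. It equals the quadratic value except on the half-strip $\eta>0$, $-1<\beta<0$, where it is strictly larger and is given by an explicit one-dimensional maximization. At a fixed contraction factor, suitable positive momentum always lowers the worst-case floor. At a fixed positive step size, momentum removes less than a quarter of it, and this is sharp at $\beta=-2/3$. On the half-strip, the answer also depends on whether the errors are independent or only martingale differences. For independent errors we determine exactly when quadratics remain the worst case. We also find the sharp small-step constant, which lies strictly between the quadratic and martingale constants.
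\end{abstract}

\section{Introduction}

\paragraph{Background.}
Let $f$ be a $\mu$-strongly convex function on $\R^p$ with minimizer $x^\star$. \citet{kim} define the stochastic proximal point algorithm with momentum (SPPAM) by
\begin{equation}\label{eq:sppam}
x_{t+1}=x_t-\eta\,(\nabla f(x_{t+1})+\varepsilon_{t+1})+\beta(x_t-x_{t-1}),
\end{equation}
where $\varepsilon_{t+1}$ is a centered error of variance at most $\sigma^2$. For $\eta>0$, this is a proximal step on $f+\ip{\varepsilon_{t+1}}{\cdot}$ taken from an extrapolated point. Setting $\beta=0$ gives the stochastic proximal point algorithm (SPPA). With constant parameters, the errors keep the iterates away from $x^\star$. We call their long-run mean squared distance to $x^\star$ the \emph{noise floor}.

\paragraph{From Quadratics to Strongly Convex Functions.}
\citet[Figure~1]{kim} chart the pairs $(\eta,\beta)$ for which the noiseless iteration converges on a quadratic. The chart contains momenta above one, negative momenta, and negative step sizes. Their guarantee for general $f$ covers only part of it; at $\beta=0.9$ it requires $\eta\mu>4.81$. This leaves a natural question: \emph{where on that chart is a quadratic the worst strongly convex function, and what is the worst case elsewhere?}

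\paragraph{Our Focus and Contributions.}
We answer this question on the whole chart, with no smoothness assumption.
\begin{itemize}
\item We compute the worst-case floor exactly (Theorem~\ref{thm:floor}). It is finite wherever the quadratic model is stable, and it exceeds the quadratic value precisely when $\eta>0$ and $-1<\beta<0$. There the extremal objectives are quadratics restricted to cones.
\item We quantify what momentum gains. At a small fixed step size, quadratics suggest that $\beta$ near $-1$ halves the floor. In the worst case the best factor is $3/4$, at $\beta=-2/3$ (Corollary~\ref{cor:step}). For a range of positive momenta we prove a last-iterate bound whose rate and floor are both exact (Theorem~\ref{thm:last}). It shows that SPPAM has a smaller floor than SPPA at every contraction factor (Corollary~\ref{cor:rate}).
\item We show that independence of the errors changes the worst case (Theorem~\ref{thm:ind}), although it has no effect on quadratics. We give a necessary and sufficient condition for quadratics to be extremal under independent errors, and the sharp constant as $\eta\downarrow0$.
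\end{itemize}

\section{Preliminaries}

\paragraph{Proximal Point Methods.}
\citet{alvarez} proved convergence of the noiseless iteration for convex $f$ and $0\le\beta<1$. Stochastic versions were studied by \citet{toulis} without momentum, and by \citet{deng} with momentum. For SPPA on nonsmooth strongly convex losses, \citet{richtarik} obtain the neighborhood $\eta\sigma^2/(\mu(2+\eta\mu))$, which is the value of our formula at $\beta=0$. The analysis of \citet{kim} follows \citet{toulis} in adding the error \emph{after} an exact proximal step. That variant differs from \eqref{eq:sppam}. Our stability result covers both, while our exact formulas concern \eqref{eq:sppam} as written.

\paragraph{Noise Amplification by Momentum.}
The closest line of work treats explicit methods on smooth functions. \citet{mohammadi}, whose time-averaged criterion we adopt, compute the floor on quadratics and bound it up to constant factors in general. \citet{aybat} and \citet{vanscoy} derive upper bounds from matrix inequalities. \citet{rubbens} give exponentially large semidefinite programs that are tight over a finite horizon under conditional mean and variance assumptions. \citet{condat} find exact last-iterate bounds for proximal SGD without momentum. We know of no earlier formula for the worst-case floor of \eqref{eq:sppam} with $\beta\ne0$, and of no exact computation that separates independent from martingale errors for a momentum method.

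\paragraph{Noiseless Rates.}
Without errors and for $\eta>0$, \eqref{eq:sppam} is Nesterov's method applied to the Moreau envelope of $f$. Recent work studies the linear convergence of that method for general momentum \citep{li}, and exact worst-case rates for it and its relatives \citep{pokutta,pasechnyuk}. The rate in Theorem~\ref{thm:last} is a discrete counterpart of the rate $e^{-\sqrt{2\mu}\,t}$ of \citet{aujol}. Our contribution there is the exact noise term.

\paragraph{Tools.}
Telescoping convexity inequalities between iterates is the Zames--Falb technique, brought to optimization by \citet{lessard}. For independent errors we combine the orthogonal decomposition of \citet{hoeffding} and \citet{efron} with monotonicity of $\partial f$, and bound the resulting quadratic forms by the Schur test.

\section{The Quadratic Model Case}\label{sec:quad}

Throughout, we write
\[
s=1+\eta\mu,\qquad a_1=\frac{1+\beta}{s},\qquad a_2=-\frac{\beta}{s},\qquad
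\xi_t=-\frac{\eta}{s}\,\varepsilon_t,\qquad v=\frac{\eta^2\sigma^2}{s^2}.
\]
We assume $\sigma>0$ and $\eta s>0$, that is, $\eta>0$ or $\eta<-1/\mu$. For the remaining negative step sizes, \eqref{eq:sppam} is singular on the $\mu$-strongly convex function $\|x\|^2/(2|\eta|)$.

On $f(x)=\frac\mu2\|x\|^2$, SPPAM is the autoregression $x_t=a_1x_{t-1}+a_2x_{t-2}+\xi_t$, whose behavior is classical. Define
\[
\cR=\Big\{\eta>0,\ -1-\tfrac{\eta\mu}{2}<\beta<1+\eta\mu\Big\}\ \cup\
\Big\{\eta\mu<-\tfrac43,\ 1+\eta\mu<\beta<-1-\tfrac{\eta\mu}{2}\Big\}.
\]

\begin{proposition}\label{prop:quad}
Let $f(x)=\frac\mu2\|x\|^2$, and let the errors be i.i.d.\ and centered with $\E\|\varepsilon_t\|^2=\sigma^2$. If $(\eta,\beta)\notin\cR$, then $\E\|x_t\|^2\to\infty$. If $(\eta,\beta)\in\cR$, then
\[
\E\|x_t\|^2\ \to\ \Nq(\eta,\beta):=\frac{\eta\sigma^2}{\mu}\cdot
\frac{1+\eta\mu+\beta}{(1+\eta\mu-\beta)(2+\eta\mu+2\beta)}.
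\]
\end{proposition}

As $\eta\downarrow0$ with $|\beta|<1$ fixed, $\Nq\sim\frac{\eta\sigma^2}{2\mu}\cdot\frac1{1-\beta}$. The model therefore predicts that negative momentum can remove up to half of the floor.

\section{Theoretical Results}\label{sec:theory}

All proofs are in the supplementary material. We use the assumptions of \citet{kim}, without requiring differentiability.

\begin{assumption}\label{as:f}
The function $f:\R^p\to\R\cup\{+\infty\}$ is proper and closed, and $f-\frac\mu2\|\cdot\|^2$ is convex. In \eqref{eq:sppam}, $\nabla f$ denotes a subgradient.
\end{assumption}

\begin{assumption}\label{as:noise}
With $\mathcal F_t$ the natural filtration, $\E[\varepsilon_t\mid\mathcal F_{t-1}]=0$ and $\E[\|\varepsilon_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2$.
\end{assumption}

Translate so that $x^\star=0$, and put $h=\frac\eta s\big(f-f(0)-\frac\mu2\|\cdot\|^2\big)$. For either sign of $\eta$, the function $h$ is convex and $h\ge h(0)=0$. The update \eqref{eq:sppam} then has the unique solution
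\begin{equation}\label{eq:normal}
x_t=\prox_h(a_1x_{t-1}+a_2x_{t-2}+\xi_t).
\end{equation}
The worst-case noise floor is
\[
N(\eta,\beta)=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\|x_t-x^\star\|^2 ,
\]
where the supremum runs over all dimensions, deterministic initial points, and functions and errors satisfying the two assumptions. We write $\Ni$ for the supremum restricted to independent errors. On $\cR$ we have $\Nq\le\Ni\le N$, and outside $\cR$ both $\Ni$ and $N$ are infinite.

We first check that no stability is lost beyond quadratics.

\begin{theorem}\label{thm:stable}
Let $(\eta,\beta)\in\cR$. There are $C<\infty$ and $\varrho<1$, depending only on $\eta,\mu,\beta$, such that
\[
\E\|x_T-x^\star\|^2\le C\varrho^T\big(\|x_0-x^\star\|^2+\|x_{-1}-x^\star\|^2\big)+C\sigma^2 .
\]
The same holds for the variant that adds $-\eta\varepsilon_{t+1}$ after an exact implicit step.
\end{theorem}

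In particular, every $\eta>0$ is allowed at $\beta=0.9$. The size of the neighborhood behaves differently on the half-strip
\[
\cH=\{\eta>0,\ -1<\beta<0\}\subset\cR,
\]
which is exactly where $a_1$ and $a_2$ are both positive.

\begin{theorem}\label{thm:floor}
On $\cR\setminus\cH$ we have $N=\Nq$. On $\cH$ we have
\begin{equation}\label{eq:floor}
N=\frac{v}{\max_{k>a_2}D(k)},\qquad\text{where}\qquad
D(k)=2k-k^2-a_2^2-\frac{a_1^2k^2}{(k-a_2)^2},
\end{equation}
and $\Nq<N<2\Nq$.
\end{theorem}

The formula tells us how far momentum can shrink the neighborhood at a given step size.

\begin{corollary}\label{cor:step}
For all $\eta>0$ and $\beta\in\R$, we have $N(\eta,\beta)>\frac34N(\eta,0)$. For $b\in(0,1)$,
\[
\lim_{\eta\downarrow0}\frac{2\mu}{\eta\sigma^2}\,N(\eta,-b)=\km(b):=\frac{2}{1+b+\sqrt{(1-b)(1+3b)}} .
\]
\end{corollary}

Since $N(\eta,0)\sim\eta\sigma^2/(2\mu)$ and $\km(2/3)=3/4$, the constant $3/4$ is sharp. Since $(1+b)\km(b)\to2$ as $b\to1$, the factor $2$ in Theorem~\ref{thm:floor} is sharp as well.

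For moderate positive momentum, the exact floor also bounds the last iterate. Given $\eta>0$, define $\ell_\star\in(0,1)$ and $\beta_\star$ by
\[
(1-\ell_\star)(1-\ell_\star^2)=\frac{\eta\mu}{1+\eta\mu},\qquad \beta_\star=(1+\eta\mu)\,\ell_\star^3 .
\]

\begin{theorem}\label{thm:last}
Let $\eta>0$, $0\le\beta\le\beta_\star$ and $x_0=x_{-1}$. The polynomial $\ell^2-a_1\ell-a_2$ has real roots $0\le\ell_2<\ell_1<1$, and for all $T\ge1$,
\[
\E\|x_T-x^\star\|^2\le\frac8\mu\,\ell_1^{2T}\big(f(x_0)-f(x^\star)\big)+\Nq(\eta,\beta).
\]
Neither $\ell_1$ nor $\Nq$ can be lowered. At $\beta=\beta_\star$, the contraction factor is $\ell_1^2=\ell_\star^2=1-\sqrt{2\eta\mu}+O(\eta\mu)$.
\end{theorem}

SPPA can match any contraction factor by taking a larger step. We therefore compare the two algorithms at equal contraction factors.

\begin{corollary}\label{cor:rate}
Let $\ell\in(0,1)$. Choose the positive step sizes of SPPA, and of SPPAM with $\beta=\beta_\star$, so that both have worst-case contraction factor $\ell^2$. Then
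\[
\frac{N_{\mathrm{SPPAM}}}{N_{\mathrm{SPPA}}}=\frac{(1-\ell^2)(1+\ell^3)}{(1+\ell^2)(1-\ell^3)}<1,
\]
and this ratio tends to $2/3$ as $\ell\to1$.
\end{corollary}

Our lower bound for \eqref{eq:floor} uses errors whose directions depend on the past. The next theorem shows that this dependence accounts for all of the excess over $\Nq$ at large step sizes, and for only part of it at small ones.

\begin{theorem}\label{thm:ind}
Let $\eta>0$ and $\beta=-b$ with $b\in(0,1)$.
\begin{enumerate}
\item[(a)] $\Ni=\Nq$ if and only if
\begin{equation}\label{eq:threshold}
\eta\mu\,(1+\eta\mu-b)\ge2b(1-b).
\end{equation}
\item[(b)] For every $\eta>0$, we have $\Ni\le\frac{\eta\sigma^2}{2\mu}\,\ki(b)$, where
\[
\ki(b)=\frac{2}{1+b-b^2+b^3+\sqrt{(1-b^4)(1+2b-b^2)}} .
\]
The ratio of the two sides tends to $1$ as $\eta\downarrow0$, and $\frac1{1+b}<\ki(b)<\km(b)$.
\end{enumerate}
Both statements remain true if the errors are required to be i.i.d.
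\end{theorem}

Condition \eqref{eq:threshold} holds for all $b$ once $\eta\mu\ge(4\sqrt2-2)/7\approx0.522$. For such step sizes, $\Nq=\Ni<N$ at every $\beta\in(-1,0)$. Hence no argument that uses only Assumption~\ref{as:noise} can be tight for i.i.d.\ errors there. Table~\ref{tab} lists the small-step constants.

\begin{table}[ht]
\centering
\caption{Worst-case floor relative to SPPA with the same step size, as $\eta\downarrow0$.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
$\beta$ & $-1/3$ & $-1/2$ & $-2/3$ & $-0.9$\\
\midrule
Quadratic model & 0.750 & 0.667 & 0.600 & 0.526\\
All $f$, independent errors & 0.800 & 0.753 & 0.727 & 0.756\\
All $f$, martingale errors & 0.804 & 0.764 & 0.750 & 0.797\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}\label{rem:smooth}
All the suprema above are unchanged if $f$ must be finite with a Lipschitz gradient, provided the Lipschitz constant is not prescribed.
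\end{remark}

\section{Conclusion}
The quadratic model gives the stability region of SPPAM on all strongly convex functions. It also gives the worst-case noise floor, except when the step size is positive and the momentum lies in $(-1,0)$. We computed the floor in that case too, and showed that it depends on whether the errors are independent. We have not determined $\Ni$ at a fixed step size in the bounded region where \eqref{eq:threshold} fails, nor the exact last-iterate floor outside the range of Theorem~\ref{thm:last}.

\begin{thebibliography}{99}\small
\bibitem[Alvarez(2000)]{alvarez} F.~Alvarez. On the minimizing property of a second order dissipative system in Hilbert spaces. \emph{SIAM J. Control Optim.}, 38(4), 2000.
\bibitem[Aujol et~al.(2022)]{aujol} J.-F. Aujol, C.~Dossal, and A.~Rondepierre. Convergence rates of the heavy ball method for quasi-strongly convex optimization. \emph{SIAM J. Optim.}, 32(3), 2022.
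\bibitem[Aybat et~al.(2020)]{aybat} N.~S. Aybat, A.~Fallah, M.~G\"urb\"uzbalaban, and A.~Ozdaglar. Robust accelerated gradient methods for smooth strongly convex functions. \emph{SIAM J. Optim.}, 30(1), 2020.
\bibitem[Condat and Richt\'arik(2026)]{condat} L.~Condat and P.~Richt\'arik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.
\bibitem[Deng and Gao(2021)]{deng} Q.~Deng and W.~Gao. Minibatch and momentum model-based methods for stochastic weakly convex optimization. \emph{NeurIPS}, 2021.
\bibitem[Efron and Stein(1981)]{efron} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 9(3), 1981.
\bibitem[Hoeffding(1948)]{hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19(3), 1948.
\bibitem[Kim et~al.(2022)]{kim} J.~L. Kim, P.~Toulis, and A.~Kyrillidis. Convergence and stability of the stochastic proximal point algorithm with momentum. \emph{L4DC}, 2022. arXiv:2111.06171.
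\bibitem[Lessard et~al.(2016)]{lessard} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26(1), 2016.
\bibitem[Li and Wang(2026)]{li} H.~Li and X.~Wang. Linear convergence of Nesterov's acceleration for all momentum parameter. arXiv:2611.10205, 2026.
\bibitem[Mohammadi et~al.(2021)]{mohammadi} H.~Mohammadi, M.~Razaviyayn, and M.~R. Jovanovi\'c. Robustness of accelerated first-order algorithms for strongly convex optimization problems. \emph{IEEE Trans. Automat. Control}, 66(6), 2021.
\bibitem[Pasechnyuk-Vilensky and Tak\'a\v{c}(2026)]{pasechnyuk} D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.
\bibitem[Pokutta and Stellato(2026)]{pokutta} S.~Pokutta and B.~Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.
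\bibitem[Richt\'arik et~al.(2024)]{richtarik} P.~Richt\'arik, A.~Sadiev, and Y.~Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941, 2024.
\bibitem[Rubbens et~al.(2025)]{rubbens} A.~Rubbens, S.~Colla, and J.~M. Hendrickx. Computer-aided analyses of stochastic first-order methods, via interpolation conditions for stochastic optimization. arXiv:2507.05466, 2025.
\bibitem[Toulis et~al.(2021)]{toulis} P.~Toulis, T.~Horel, and E.~M. Airoldi. The proximal Robbins--Monro method. \emph{J. R. Stat. Soc. B}, 83(1), 2021.
\bibitem[Van~Scoy and Lessard(2021)]{vanscoy} B.~Van~Scoy and L.~Lessard. The speed--robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059, 2021.
\end{thebibliography}

\newpage
\section*{Supplementary Material}
\appendix

\section{Proofs for Section~\ref{sec:quad}}

Let $\psi_j=0$ for $j<0$, $\psi_0=1$, and $\psi_j=a_1\psi_{j-1}+a_2\psi_{j-2}$ for $j\ge1$. On $\cR$, put
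\[
q=a_1+a_2=\frac1s,\qquad \nu=1-q,\qquad \rho=\frac{a_1}{1-a_2},\qquad
\gamma=\frac1{(1-a_2^2)(1-\rho^2)} .
\]
Then $a_1+\rho a_2=\rho$, $\nu=(1-a_2)(1-\rho)$ and $v/(q\nu)=\eta\sigma^2/\mu$. We also use the quadratic form
\begin{equation}\label{eq:Q}
Q(x,x')=\|x+\rho a_2x'\|^2+a_2^2(1-\rho^2)\|x'\|^2=\|\rho x+a_2x'\|^2+(1-\rho^2)\|x\|^2 .
\end{equation}

\subsection*{Proof of Proposition~\ref{prop:quad}}
The variance of $x_t$ is $v\sum_{j<t}\psi_j^2$. The generating function of $\psi$ is $1/(1-a_1w-a_2w^2)$, so the series converges exactly when both roots of $\ell^2-a_1\ell-a_2$ lie in the open unit disc. In that case $\E x_t\to0$. The root condition reads $a_2>-1$ and $|a_1|<1-a_2$, which is the definition of $\cR$. In particular $|a_2|<1$ and $|\rho|<1$. By \eqref{eq:Q}, $Q(\psi_{j+1},\psi_j)=Q(\psi_j,\psi_{j-1})-\psi_j^2/\gamma$. Since $Q(1,0)=1$, we get $\sum_j\psi_j^2=\gamma$. Substitution gives $v\gamma=\Nq$. \qed

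\section{Proofs for Section~\ref{sec:theory}: Martingale Errors}

Write $h_t=h(x_t)$, and write \eqref{eq:normal} as
\begin{equation}\label{eq:rec}
x_t+u_t=a_1x_{t-1}+a_2x_{t-2}+\xi_t,\qquad u_t\in\partial h(x_t).
\end{equation}
Convexity and $h(0)=0$ give, for $\vartheta\in[0,1]$ and any $i$ with $h_i<\infty$,
\begin{equation}\label{eq:cvx}
\ip{u_t}{x_t-\vartheta x_i}\ge h_t-h(\vartheta x_i)\ge h_t-\vartheta h_i .
\end{equation}
In particular $\ip{u_t}{x_t}\ge h_t\ge0$, and therefore
\begin{equation}\label{eq:crude}
\|x_t\|^2+\|u_t\|^2+2h_t\le\|a_1x_{t-1}+a_2x_{t-2}+\xi_t\|^2 .
\end{equation}
All expectations below are finite by \eqref{eq:crude}.

\begin{lemma}\label{lem:lyap}
On $\cR\setminus\cH$ there are $c>0$, $\vartheta\in[0,1)$ and $m\in\{1,2\}$, depending only on $a_1,a_2$, such that $Q_t=Q(x_t,x_{t-1})$ satisfies
\[
\E[Q_t+ch_t]\le\E\big[Q_{t-1}+c\vartheta h_{t-m}-\|x_{t-1}\|^2/\gamma\big]+v\qquad(t\ge3).
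\]
\end{lemma}

\begin{proof}
Let $w_t=x_t+\rho a_2x_{t-1}$. By \eqref{eq:rec}, $w_t+u_t=\rho x_{t-1}+a_2x_{t-2}+\xi_t$. Take expected squared norms and use both expressions in \eqref{eq:Q}:
\[
\E\big[Q_t+2\ip{u_t}{w_t}+\|u_t\|^2\big]\le\E\big[Q_{t-1}-\|x_{t-1}\|^2/\gamma\big]+v .
\]
If $a_1a_2\le0$, apply \eqref{eq:cvx} with $\vartheta=-\rho a_2$, and take $c=2$ and $m=1$.

Otherwise $a_1,a_2<0$. Put $B=-a_2\in(0,1)$. Eliminating $a_1x_{t-1}$ by \eqref{eq:rec} gives
\[
(1+B)w_t=x_t-B^2x_{t-2}-Bu_t+B\xi_t .
\]
Hence, by \eqref{eq:cvx},
\[
(1+B)\big(2\ip{u_t}{w_t}+\|u_t\|^2\big)\ge2(h_t-B^2h_{t-2})+(1-B)\|u_t\|^2+2B\ip{u_t}{\xi_t}.
\]
The map $G=I-\prox_h$ is monotone, and $y=a_1x_{t-1}+a_2x_{t-2}$ is $\mathcal F_{t-1}$-measurable. So $\E\ip{u_t}{\xi_t}=\E\ip{G(y+\xi_t)-G(y)}{\xi_t}\ge0$. Take $c=2/(1+B)$, $\vartheta=B^2$ and $m=2$.
\end{proof}

\begin{lemma}\label{lem:track}
On $\cH$, suppose that $\|\hat x_t-\prox_h(a_1\hat x_{t-1}+a_2\hat x_{t-2}+\xi_t)\|\le\delta$ for $1\le t\le T$. Then
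\[
\|x_T-\hat x_T\|\le q^{T/2}\max\{\|x_0-\hat x_0\|,\|x_{-1}-\hat x_{-1}\|\}+\delta/\nu .
\]
This holds both pathwise and with $L^2$ norms throughout.
\end{lemma}

\begin{proof}
The proximal map is nonexpansive, so $d_t=\|x_t-\hat x_t\|$ satisfies $d_t\le a_1d_{t-1}+a_2d_{t-2}+\delta$. The claim follows by induction, because $a_1,a_2>0$ and $a_1+a_2=q<1$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:stable}}
On $\cH$, apply Lemma~\ref{lem:track} in $L^2$ with $\hat x_t=0$ and $\delta=\sqrt v$. On $\cR\setminus\cH$, let
\[
A_t=Q_t+\frac{\|x_{t-1}\|^2}{2\gamma},\qquad H_t=c\big(h_t+(m-1)\sqrt\vartheta\,h_{t-1}\big).
\]
For $t\ge3$, Lemma~\ref{lem:lyap} gives
\[
\E[A_t+H_t]\le\E\Big[A_{t-1}-\frac{\|x_{t-1}\|^2+\|x_{t-2}\|^2}{2\gamma}+\sqrt\vartheta\,H_{t-1}\Big]+v .
\]
We have $(1-\rho^2)\|x_t\|^2\le A_t\le3(\|x_t\|^2+\|x_{t-1}\|^2)$. So $\E[A_t+H_t]$ contracts by the factor $\max\{1-\frac1{6\gamma},\sqrt\vartheta\}$, up to the additive term $v$. The values at $t\le2$ are controlled by \eqref{eq:crude}.

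In the variant, the points before the error is added satisfy \eqref{eq:normal} with $\xi_t=-\eta(a_1\varepsilon_{t-1}+a_2\varepsilon_{t-2})$, where $\varepsilon_0=\varepsilon_{-1}=0$. This sequence is bounded in $L^2$, which is all that was used on $\cH$. In Lemma~\ref{lem:lyap}, the martingale property served only to discard $\ip{\rho x_{t-1}+a_2x_{t-2}}{\xi_t}$ and $\ip{u_t}{\xi_t}$. By \eqref{eq:crude} and Young's inequality, these terms contribute at most $\frac1{4\gamma}(\|x_{t-1}\|^2+\|x_{t-2}\|^2)+C'\|\xi_t\|^2$. The same argument therefore applies. \qed

\subsection*{Proof of Theorem~\ref{thm:floor}}
On $\cR\setminus\cH$, summing Lemma~\ref{lem:lyap} gives $\sum_{t\le T}\E\|x_t\|^2\le Tv\gamma+O(1)$. With Proposition~\ref{prop:quad}, this shows $N=\Nq$. From now on let $(\eta,\beta)\in\cH$.

\paragraph{Step 1: the maximizer.}
The function $D$ is strictly concave on $(a_2,\infty)$ and tends to $-\infty$ at both ends. Let $k$ be its maximizer, and put
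\[
\phi_1=\frac{a_1}{k-a_2},\qquad \phi_2=\frac{a_2}{k},\qquad r=\frac{\phi_1}{1-\phi_2}.
\]
These numbers are positive, $\phi_2<1$, and
\begin{equation}\label{eq:phi}
a_1=k\phi_1(1-\phi_2),\qquad a_2=k\phi_2,\qquad D(k)=2k-k^2(1+\phi_1^2+\phi_2^2).
\end{equation}
The equation $D'(k)=0$ reads $k-1=a_2\phi_1r$. Hence $k>1$ and $1=k(1-\phi_1\phi_2r)$. Combining this with \eqref{eq:phi} gives
\begin{equation}\label{eq:opt}
\nu=k(1-\phi_2)(1-r)(1+\phi_2r),\qquad D(k)=k^2(1-\phi_2^2)(1-r^2).
\end{equation}
Since $\nu>0$, we get $r<1$ and $D(k)>0$.

\paragraph{Step 2: upper bound.}
Let $g_t=k(x_t-\phi_1x_{t-1}-\phi_2x_{t-2})$, so that $\E\ip{g_t}{\xi_t}=k\,\E\ip{x_t}{\xi_t}$. By \eqref{eq:rec} and $\ip{u_t}{x_t}\ge0$,
\[
2k\,\E\ip{x_t}{x_t-a_1x_{t-1}-a_2x_{t-2}}\le2k\,\E\ip{x_t}{\xi_t}\le\E\|g_t\|^2+v-\E\|g_t-\xi_t\|^2 .
\]
Sum over $t\le T$ and expand $\|g_t\|^2$. Shifting indices costs $O(1)$ by Theorem~\ref{thm:stable}. By \eqref{eq:phi}, the inner products at lags one and two cancel, leaving
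\begin{equation}\label{eq:upper}
D(k)\sum_{t\le T}\E\|x_t\|^2\le Tv-\sum_{t\le T}\E\|g_t-\xi_t\|^2+O(1).
\end{equation}
Hence $N\le v/D(k)$.

\paragraph{Step 3: a cone that makes $g_t$ equal to the input.}
Our example has $h$ equal to the indicator of a cone, so by scaling we may take $v=1$. Put $R=1/D(k)$. Take the complete $m$-ary tree of depth $n$ with root $o$. Write $\alpha^-$ for the parent of a node $\alpha$, and add one extra node $o^-$ above the root. Choose $x_o$ and $x_{o^-}$ with squared norms $R$ and inner product $rR$. Give the other nodes orthonormal vectors $e_\alpha$, orthogonal to $x_o$ and $x_{o^-}$, and define
\[
x_\alpha=\phi_1x_{\alpha^-}+\phi_2x_{\alpha^{--}}+e_\alpha/k .
\]
We have $\phi_1+\phi_2r=r$ and, by \eqref{eq:opt}, $\phi_1^2+\phi_2^2+2\phi_1\phi_2r=1-D(k)/k^2$. By induction, $\|x_\alpha\|^2=R$ and $\ip{x_\alpha}{x_{\alpha^-}}=rR$ throughout the tree. More generally, a node and its ancestor $j$ generations above have inner product $Rr_j$, where $r_{-1}=r$, $r_0=1$, and $r_j=\phi_1r_{j-1}+\phi_2r_{j-2}$ for $j\ge1$.

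Let $K$ be the convex cone generated by all the $x_\alpha$, and let $P_K$ be the projection onto it. We claim that every $\alpha$ below the root satisfies
\begin{equation}\label{eq:proj}
P_K(a_1x_{\alpha^-}+a_2x_{\alpha^{--}}+e_\alpha)=x_\alpha .
\end{equation}
The argument of $P_K$ minus $x_\alpha$ equals
\[
(k-1)x_\alpha-a_2\phi_1x_{\alpha^-}=-a_2\phi_1(x_{\alpha^-}-rx_\alpha).
\]
So it suffices to show that $c(\alpha')=\ip{x_{\alpha^-}-rx_\alpha}{x_{\alpha'}}$ vanishes at $\alpha'=\alpha$ and is nonnegative at every node $\alpha'$.

At the ancestor $j$ generations above $\alpha$, its value is $c_j=R(r_{j-1}-rr_j)$. Here $c_0=0$, $c_1=R(1-r^2)>0$, and $c_j=\phi_1c_{j-1}+\phi_2c_{j-2}$ for $j\ge2$. So all these values are nonnegative. At any other node $\alpha'$, the vector $e_{\alpha'}$ is orthogonal to $x_\alpha$ and $x_{\alpha^-}$. Thus $c(\alpha')$ is $\phi_1$ times the value at its parent plus $\phi_2$ times the value at its grandparent. Induction on depth proves \eqref{eq:proj}.

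\paragraph{Step 4: lower bound.}
Let $f=\frac\mu2\|\cdot\|^2$ on $K$ and $f=+\infty$ elsewhere, so that $\prox_h=P_K$. Walk down the tree by choosing a uniformly random child at each step, and restart at the root every $n$ steps. On moving to $\alpha$, let $\xi_t=e_\alpha-\bar e$, where $\bar e$ is the mean of the vectors $e_{\alpha'}$ over the $m$ children of $\alpha^-$. Then $\|\xi_t\|\le1$, Assumption~\ref{as:noise} holds, and $\|\bar e\|=m^{-1/2}$.

Started at zero, the iterates satisfy $\|x_t\|\le1/\nu$. Apply Lemma~\ref{lem:track} and \eqref{eq:proj} to each pass through the tree. When the walk is at a node $\alpha$ of depth $j$,
\[
\|x_t-x_\alpha\|\le q^{j/2}\big(1/\nu+\sqrt R\big)+m^{-1/2}/\nu .
\]
Since $\|x_\alpha\|^2=R$, letting $m,n\to\infty$ gives $N\ge R$. This proves \eqref{eq:floor}.

\paragraph{Step 5: comparison with $\Nq$.}
For the instance of Proposition~\ref{prop:quad}, $g_t-\xi_t$ is $(k-1)\xi_t$ plus an $\mathcal F_{t-1}$-measurable vector. So \eqref{eq:upper} gives $D(k)\Nq\le v-(k-1)^2v$, and $\Nq<N$. Next, \eqref{eq:crude} gives $\E\|x_t\|^2\le q\,\E[a_1\|x_{t-1}\|^2+a_2\|x_{t-2}\|^2]+v$ for every instance. Hence $N\le v/(1-q^2)$, and
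\[
\frac{N}{\Nq}\le\frac{(1+a_2)(1+\rho)}{1+q}<2 .\tag*{\qedsymbol}
\]

\subsection*{Proof of Corollary~\ref{cor:step}}
Let $\eta>0$. Outside $\cR$ there is nothing to prove. On $\cR\setminus\cH$ we have $N(\eta,\beta)\ge N(\eta,0)$, because
\[
(s+\beta)(s+1)-(s-\beta)(s+1+2\beta)=2\beta(1+\beta)\ge0 .
\]
On $\cH$, keep the notation of Step 1 and write $\phi=\phi_1\in(0,1)$. Then $a_2=(q-k\phi)/(1-\phi)$, so
\[
D(k)=2k-k^2(1+\phi^2)-\frac{(q-k\phi)^2}{(1-\phi)^2}.
\]
Maximizing the right side over $k\in\R$, with $q$ and $\phi$ fixed, gives
\[
D(k)\le\frac{(1-q)\big[(1+q)(1+\phi^2)-2\phi\big]}{(1-\phi+\phi^2)^2}<\frac{1-q^2}{1-\phi+\phi^2}\le\frac43(1-q^2).
\]
Since $N(\eta,0)=v/(1-q^2)$, the first claim follows.

By \eqref{eq:opt},
\[
\frac{2\mu}{\eta\sigma^2}N=\frac{2q\nu}{D(k)}=\frac{2q(1+\phi_2r)}{k(1+\phi_2)(1+r)} .
\]
As $\eta\downarrow0$ we have $\nu\to0$, while $k(1-\phi_2)=k-a_2\ge1-b$. So \eqref{eq:opt} forces $r\to1$. Since $r=a_1k/(k-a_2)^2$ and $k>1$, it follows that $k$ tends to the larger root of $k^2-(1+b)k+b^2$. That root is $1/\km(b)$. \qed

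\subsection*{Proof of Theorem~\ref{thm:last} and Corollary~\ref{cor:rate}}
At $\beta=\beta_\star$, the polynomial $\ell^2-a_1\ell-a_2=\ell^2-\ell/s+\beta(1-\ell)/s$ agrees with $(\ell-\ell_\star)(\ell-\ell_\star^2)$ at $\ell=0$ and $\ell=1$, so the two are equal. On $[0,1]$ it is nondecreasing in $\beta$. For $0\le\beta\le\beta_\star$, its roots therefore satisfy $0\le\ell_2\le\ell_\star^2<\ell_\star\le\ell_1<1$. In particular $\ell_2\le\ell_1^2$.

Put $B=-a_2=\ell_1\ell_2$. Since $\psi_n=\ell_1\psi_{n-1}+\ell_2^n\ge\ell_1\psi_{n-1}$ for $n\ge0$, we have
\begin{equation}\label{eq:psi}
0\le B\psi_{n-1}\le\psi_n,\qquad \psi_n^2\ge\ell_1^3\psi_{n-1}\psi_{n-2}\ge B\psi_{n-1}\psi_{n-2}.
\end{equation}
We may assume $f(x_0)<\infty$. Write $n=T-t$ and $w_t=\psi_nx_t-B\psi_{n-1}x_{t-1}$. Then $w_T=x_T$, and \eqref{eq:rec} gives $w_t+\psi_nu_t=w_{t-1}+\psi_n\xi_t$. By \eqref{eq:cvx} and the first part of \eqref{eq:psi},
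\[
\E\big[\|w_t\|^2+2\psi_n^2h_t-2B\psi_n\psi_{n-1}h_{t-1}\big]\le\E\|w_{t-1}\|^2+\psi_n^2v .
\]
Sum over $1\le t\le T$. By the second part of \eqref{eq:psi}, the total coefficients of $h_1,\dots,h_T$ are nonnegative. Thus
\begin{equation}\label{eq:last}
\E\|x_T\|^2\le(\psi_T-B\psi_{T-1})^2\|x_0\|^2+2B\psi_{T-1}\psi_{T-2}\,h_0+v\sum_{n<T}\psi_n^2 ,
\end{equation}
with equality for the instance of Proposition~\ref{prop:quad}.

The last term increases to $\Nq$. For the other two, $\ell_2\le\ell_1^2$ implies $\frac{1-\ell_2}{\ell_1-\ell_2}\le\frac{2}{\ell_1}$ and $\frac{\ell_2(1-\ell_1)}{\ell_1-\ell_2}\le\ell_1$. Using $\psi_n=(\ell_1^{n+1}-\ell_2^{n+1})/(\ell_1-\ell_2)$ and $\nu=(1-\ell_1)(1-\ell_2)$, we obtain
\[
0\le\psi_T-B\psi_{T-1}=\frac{\ell_1^{T+1}(1-\ell_2)-\ell_2^{T+1}(1-\ell_1)}{\ell_1-\ell_2}\le2\ell_1^T,
\qquad \nu B\psi_{T-1}\psi_{T-2}\le2\ell_1^{2T}.
\]
Since $h_0=\frac\nu\mu\big(f(x_0)-f(0)-\frac\mu2\|x_0\|^2\big)$, the stated bound follows. The equality case of \eqref{eq:last} shows that $\ell_1$ and $\Nq$ are optimal. The expansion of $\ell_\star^2$ follows from its defining equation.

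For the corollary, express $\Nq=v\gamma$ through the roots:
\[
\Nq=\frac{\sigma^2}{\mu^2}\cdot\frac{1-\ell_1}{1+\ell_1}\cdot\frac{1-\ell_2}{1+\ell_2}\cdot\frac{1+\ell_1\ell_2}{1-\ell_1\ell_2}.
\]
SPPA has $(\ell_1,\ell_2)=(\ell,0)$ and SPPAM has $(\ell_1,\ell_2)=(\ell,\ell^2)$. The ratio is below one because $y\mapsto\frac{1-y}{1+y}$ is decreasing. \qed

\section{Proofs for Section~\ref{sec:theory}: Independent Errors}

In this section $(\eta,\beta)\in\cH$ and $\beta=-b$, so $a_1=q(1-b)$ and $a_2=qb$. We prove a general upper bound and a general lower bound, and then specialize them.

\subsection*{An upper bound by resampling}
Fix $\theta\in(0,\nu]$ and weights $\lambda_j\ge0$, $j\ge0$, with $\lambda_0=0$. For a finite set $S$ of positive integers and $t\ge\max S$, put $\lambda^S_t=\max_{i\in S}\lambda_{t-i}$. For $S=\emptyset$, put $\lambda_t^S=0$ and $\max S=1$. For a finitely supported sequence $y$ in a Hilbert space that vanishes for $t<\max S$, define
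\[
\cQ_S(y)=\sum_{t\ge\max S}\Big[(1+\lambda^S_t)\ip{y_t}{y_t-a_1y_{t-1}-a_2y_{t-2}}-\theta\|y_t\|^2\Big].
\]

\begin{lemma}\label{lem:resample}
Let $M>0$. Suppose that $\cQ_{\{i\}}(y)\ge\|y_i\|^2/(2M)$ for all $i$ and $y$, and that $\cQ_S\ge0$ whenever $|S|\ne1$. Then $\Ni\le Mv/(2\theta)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:track} we may take $x_0=x_{-1}=0$. Let $x_t=\sum_Sx_{t,S}$ and $u_t=\sum_Su_{t,S}$, with $S\subseteq\{1,\dots,t\}$, be the Hoeffding decompositions with respect to the independent errors. Components with different $S$ are orthogonal in $L^2$. Averaging over the errors with indices in a set $J$ deletes exactly the components with $S\cap J\ne\emptyset$. Put $c_{t,S}=\E\ip{u_{t,S}}{x_{t,S}}$.

Let $(x_t',u_t')$ be the trajectory obtained by replacing the errors indexed by $J$ with independent copies. Monotonicity of $\partial h$ gives
\[
0\le\tfrac12\,\E\ip{u_t-u_t'}{x_t-x_t'}=\sum_{S\cap J\ne\emptyset}c_{t,S}.
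\]
Take $J=\{1\le i\le t:\lambda_{t-i}>w\}$ and integrate over $w>0$. This yields $\sum_S\lambda_t^Sc_{t,S}\ge0$. We also have $\sum_Sc_{t,S}=\E\ip{u_t}{x_t}\ge0$.

Equation \eqref{eq:rec} holds componentwise, with $\xi_t$ appearing only in the component $S=\{t\}$. Let $y^S_t=x_{t,S}\in L^2$ for $\max S\le t\le T$, and $y_t^S=0$ otherwise. Then
\[
\theta\sum_{t\le T}\E\|x_t\|^2\le\sum_{t\le T}\sum_S\Big[\theta\,\E\|x_{t,S}\|^2+(1+\lambda_t^S)c_{t,S}\Big]
=\sum_{i\le T}\E\ip{\xi_i}{x_{i,\{i\}}}-\sum_S\cQ_S(y^S).
\]
The right side is at most $TMv/2$, since $\ip{\xi}{y}-\|y\|^2/(2M)\le M\|\xi\|^2/2$.
\end{proof}

We check the hypotheses with two estimates. For the first, let $X_j>0$ for $j\ge0$, let $X_{-1}=X_{-2}=0$, and put $P_j=(1+\lambda_j)X_j$. Bound each cross term by $2\ip{y_{i+j}}{y_{i+l}}\le\frac{X_l}{X_j}\|y_{i+j}\|^2+\frac{X_j}{X_l}\|y_{i+l}\|^2$. This gives
\begin{equation}\label{eq:schur}
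\begin{gathered}
\cQ_{\{i\}}(y)\ge\sum_{j\ge0}\frac{m_j}{2X_j}\|y_{i+j}\|^2,\qquad\text{where}\\
m_j=(1+\lambda_j)(X_j-a_1X_{j-1}-a_2X_{j-2})+(P_j-a_1P_{j+1}-a_2P_{j+2})-2\theta X_j .
\end{gathered}
\end{equation}
For the second, write $y_t-a_1y_{t-1}-a_2y_{t-2}=\nu y_t+a_1(y_t-y_{t-1})+a_2(y_t-y_{t-2})$. Use $\sum_t\ip{y_t}{y_t-y_{t-l}}=\frac12\sum_t\|y_t-y_{t-l}\|^2$ for $l=1,2$, together with
\[
2\lambda\ip{y_t}{y_t-y_{t-1}}\ge-\lambda^2\|y_t\|^2-\|y_t-y_{t-1}\|^2,\qquad
2\ip{y_t}{y_t-y_{t-2}}\ge\|y_t\|^2-\|y_{t-2}\|^2 .
\]
Since $\theta\le\nu$, we obtain
\begin{equation}\label{eq:parity}
\begin{gathered}
2\cQ_S(y)\ge\sum_{t\ge\max S}\Big[a_2\|y_t-y_{t-2}\|^2+V_t\|y_t\|^2\Big],\qquad\text{where}\\
V_t=2\nu\lambda_t^S-a_1(\lambda_t^S)^2+a_2(\lambda_t^S-\lambda_{t+2}^S).
\end{gathered}
\end{equation}
The right side splits into separate sums over even and odd $t$. In particular, $\cQ_\emptyset\ge0$.

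\subsection*{A lower bound with i.i.d.\ errors}

\begin{lemma}\label{lem:iid}
Let $z\in(0,1)$ and $L>0$. Define $Y_{-1}=Y_{-2}=0$ and, for $j\ge0$,
\[
Y_j+W_j=a_1Y_{j-1}+a_2Y_{j-2}+\mathbf 1_{j=0},\qquad W_j=L\,(Y_j-z)_+ .
\]
The supremum of the noise floor over instances with i.i.d.\ errors is at least $v\big(\sum_jY_j^2+\nu^{-1}\sum_jW_jY_j\big)$.
\end{lemma}

\begin{proof}
Again take $v=1$. The $Y_j$ are nonnegative and decay geometrically. So only finitely many $W_j$ are nonzero, and $W_0>0$. Define $y>0$ by $\nu y^2=\sum_jW_jY_j$. Let $K\subset\R^{p+1}$ be the cone generated by $C\times\{y\}$, where $C$ is the compact convex set
\[
C=\Big\{x\in\R^p:\ \sum_{i=1}^p(|x_i|-z)_+^2\le\sum_j(Y_j-z)_+^2\Big\}.
\]
Let $h$ be the indicator of $K$. Let $\xi_t=(\zeta_t,0)$, where the $\zeta_t$, $t\in\mathbb Z$, are i.i.d.\ and uniform on $\{\pm e_1,\dots,\pm e_p\}$. For $J$ beyond the support of $W$, put
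\[
\hat x_t=\Big(\sum_{j<J}Y_j\zeta_{t-j},\ y\Big),\qquad
\hat u_t=\Big(\sum_{j<J}W_j\zeta_{t-j},\ -\nu y\Big).
\]
By the recursion for $Y$, the vector $\hat x_t+\hat u_t$ is within $Y_{J-1}+Y_{J-2}$ of $a_1\hat x_{t-1}+a_2\hat x_{t-2}+\xi_t$.

Suppose that $\zeta_t,\dots,\zeta_{t-J+1}$ lie on distinct axes. Then the first block of $\hat x_t$ satisfies the constraint defining $C$ with equality, and the first block of $\hat u_t$ is $L/2$ times the gradient of that constraint. For every $x\in C$ we therefore have
\[
\ip{\hat u_t}{(x,y)}\le\ip{\hat u_t}{\hat x_t}=\sum_jW_jY_j-\nu y^2=0 .
\]
Hence $P_K(\hat x_t+\hat u_t)=\hat x_t$. The axes fail to be distinct with probability at most $J^2/p$, and $\hat x_t$ and $\hat u_t$ are bounded uniformly in $p$ and $J$.

So Lemma~\ref{lem:track} applies in $L^2$, with $\delta\to0$ as $p\to\infty$ and then $J\to\infty$. Finally, $\E\|\hat x_t\|^2=\sum_{j<J}Y_j^2+y^2$.
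\end{proof}

\subsection*{Proof of Theorem~\ref{thm:ind}(a)}
We have $1/\gamma=\nu(1+a_2)(1+\rho)$. Substituting the definitions shows that \eqref{eq:threshold} is equivalent to $(1+a_2)(1+\rho)\le2$, and hence to $\frac1{2\gamma}\le\nu$.

\paragraph{Necessity.}
Apply Lemma~\ref{lem:iid} with $L=1$ and $z=1-2\epsilon>q$. Then $W_0=\epsilon$, all other $W_j$ vanish, and $Y_j=(1-\epsilon)\psi_j$. The resulting lower bound is
\[
v\Big[(1-\epsilon)^2\gamma+\frac{\epsilon(1-\epsilon)}{\nu}\Big]=\Nq+v\epsilon\Big(\frac1\nu-2\gamma\Big)+O(\epsilon^2).
\]
If \eqref{eq:threshold} fails, this exceeds $\Nq$ for small $\epsilon>0$.

\paragraph{Sufficiency: singletons.}
Assume \eqref{eq:threshold}. Take $\theta=\frac1{2\gamma}$, $X_j=\psi_j$ and $\lambda_j=\rho a_2\omega_j$, where $\omega_j=\psi_{j-1}/\psi_j$. Then
\[
P_j=\psi_j+\rho a_2\psi_{j-1},\qquad P_{j+1}=\rho\psi_j+a_2\psi_{j-1},\qquad
P_{j+2}=(\rho a_1+a_2)\psi_j+\rho a_2\psi_{j-1}.
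\]
It follows that $P_j-a_1P_{j+1}-a_2P_{j+2}=\psi_j/\gamma$. So $m_j=\mathbf 1_{j=0}$ in \eqref{eq:schur}, and the first hypothesis of Lemma~\ref{lem:resample} holds with $M=1$.

\paragraph{Sufficiency: larger sets.}
We have $\omega_0=0$ and $\omega_{j+1}=1/(a_1+a_2\omega_j)$. This map is decreasing, and its positive fixed point $\omega_\infty$ satisfies $a_2\omega_\infty\le\sqrt{a_2}\le1$. Its second iterate has derivative $a_2^2/(a_1^2+a_2+a_1a_2\omega)^2\in(0,1)$. Therefore
\[
0=\lambda_0\le\lambda_2\le\lambda_4\le\dots\le\rho a_2\omega_\infty\le\dots\le\lambda_3\le\lambda_1=\rho a_2/a_1,
\]
and the increments $\Delta_n=\lambda_{2n+2}-\lambda_{2n}$ are nonincreasing. Thus $\lambda_{2n}\ge n\Delta_n$ and $\sum_n\Delta_n\le\rho$.

Condition \eqref{eq:threshold} implies $a_2+\rho\le1$, which is the same as $\rho a_2\le\nu$. Hence $a_1\lambda_j\le\nu$ for all $j$, and in \eqref{eq:parity} we get
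\[
V_t\ge a_2\big(\rho\lambda_t^S+\lambda_t^S-\lambda_{t+2}^S\big).
\]
Let $|S|\ge2$ and fix a parity of $t$. If some lag $t-i$ with $i\in S$ is odd, then $\lambda_t^S$ is the weight of the smallest odd lag. It is nonincreasing along this parity class, so $V_t\ge0$.

Otherwise $\lambda_t^S=\lambda_{2n}$ with $n=(t-\min S)/2$, and $V_t\ge-a_2\Delta_n(1-\rho n)$. Let $G$ be the sum of $\|y_t-y_{t-2}\|^2$ over this class. Since $y$ vanishes at $\min S<\max S$, the Cauchy--Schwarz inequality gives $\|y_t\|^2\le nG$. As $n(1-\rho n)\le\frac1{4\rho}$, the class contributes at least
\[
a_2G\Big(1-\frac1{4\rho}\sum_n\Delta_n\Big)\ge0
\]
to \eqref{eq:parity}. So $\cQ_S\ge0$, and Lemma~\ref{lem:resample} gives $\Ni\le v\gamma=\Nq$. \qed

\subsection*{Proof of Theorem~\ref{thm:ind}(b)}

\paragraph{Step 1: the constants.}
Write $\kappa=\ki(b)$. Its reciprocal is the larger root of
\[
F(k)=k^2-(1+b-b^2+b^3)k+b^4=\big(k^2-(1+b)k+b^2\big)+b^2(1-b)(k-1-b).
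\]
We have $F(1)<0<F(1+b)$, so $1<1/\kappa<1+b$. The first bracket vanishes at $k=1/\km<1+b$, so $F(1/\km)<0$. This proves $\frac1{1+b}<\kappa<\km$.

Put $\tau=b^2\kappa$ and $z=\kappa(1-b)/(1-\tau)$. Then $\tau<b^2$ and $0<z<\kappa<1$, and
\begin{equation}\label{eq:tau}
b^2\tau^2-(1+b-b^2+b^3)\tau+b^2=0,\qquad \kappa-z=\frac{\kappa(b-\tau)}{1-\tau}=\frac{z(b-\tau)}{1-b}.
\end{equation}

\paragraph{Step 2: the extremal response to one error.}
Let $X_{-1}=X_{-2}=0$. For nonnegative indices, define
\begin{align*}
X_{2n}&=z+(\kappa-z)\tau^n, & U_{2n}&=(1-\kappa)\tau^n, & P_{2n}&=X_{2n},\\
X_{2n-1}&=z(1-\tau^n), & U_{2n-1}&=0, & P_{2n-1}&=z+z\,\frac{b-\tau}{1-b\tau}\,\tau^n .
\end{align*}
We claim that, for $j\ge0$,
\begin{equation}\label{eq:kkt}
X_j-(1-b)X_{j-1}-bX_{j-2}=\mathbf 1_{j=0}-U_j,\qquad P_j-(1-b)P_{j+1}-bP_{j+2}=U_j .
\end{equation}
The first identity follows from $X_{2n}-X_{2n-1}=\kappa\tau^n$ and $X_{2n+1}-X_{2n}=-b\kappa\tau^n$. For odd $j$, the second follows from the last expression for $\kappa-z$ in \eqref{eq:tau}. For $j=2n$, its left side equals
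\[
\tau^n(\kappa-z)\,\frac{(1-b\tau)^2-(1-b)^2\tau}{1-b\tau}=\tau^n\,\frac{\kappa(b-\tau)(1-b^2\tau)}{1-b\tau}.
\]
So we need $\tau(b-\tau)(1-b^2\tau)=(b^2-\tau)(1-b\tau)$. The difference of the two sides is $\tau-1$ times the quadratic in \eqref{eq:tau}, which proves \eqref{eq:kkt}.

Multiply the two identities in \eqref{eq:kkt} by $P_j$ and $X_j$ respectively, subtract, and sum over $j\le J$. The left side telescopes to $(1-b)X_JP_{J+1}+b(X_JP_{J+2}+X_{J-1}P_{J+1})$. Since $U_jP_j=U_jX_j$, letting $J\to\infty$ gives
\begin{equation}\label{eq:value}
(1+b)z^2+2\sum_jU_jX_j=\kappa .
\end{equation}

\paragraph{Step 3: upper bound.}
Take $\theta=\nu$ and $\lambda_j=P_j/X_j-1$, that is,
\[
\lambda_{2n}=0,\qquad \lambda_{2n-1}=\frac{(1+b)(1-\tau)}{1-b\tau}\cdot\frac{\tau^n}{1-\tau^n}.
\]
By \eqref{eq:kkt} and $\lambda_jU_j=0$, the coefficients in \eqref{eq:schur} are $m_j=q\mathbf 1_{j=0}+2\nu\lambda_jX_j$. So the first hypothesis of Lemma~\ref{lem:resample} holds with $M=\kappa/q$.

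For any $S$, the pair $(\lambda_t^S,\lambda_{t+2}^S)$ is either $(0,0)$ or $(\lambda_j,\lambda_{j+2})$ with $j$ odd. By \eqref{eq:parity}, it suffices to prove $(1-b)\lambda_j^2\le b(\lambda_j-\lambda_{j+2})$ for $j=2n-1$. With $w=\tau^n\le\tau$,
\[
\frac{\lambda_j^2}{\lambda_j-\lambda_{j+2}}=\frac{1+b}{1-b\tau}\cdot\frac{w(1-\tau w)}{1-w}\le\frac{(1+b)(1+\tau)}{1/\tau-b}.
\]
By \eqref{eq:tau}, $1/\tau-b=(1+b)/b^2-(1+\tau)$. So the right side is at most $b/(1-b)$ exactly when $b(1+\tau)(1+b-b^2)\le1+b$. This holds because $\tau<b^2$ and
\[
1+b-b(1+b^2)(1+b-b^2)=(1-b)(1+b-b^4)>0 .
\]
Lemma~\ref{lem:resample} now gives $\Ni\le\kappa v/(2q\nu)=\kappa\,\eta\sigma^2/(2\mu)$.

\paragraph{Step 4: lower bound.}
Apply Lemma~\ref{lem:iid} with the present $z$ and $L=(1-\kappa)/(\kappa-z)$. It shows that i.i.d.\ errors already give
\begin{equation}\label{eq:iidlower}
\frac{2\mu}{\eta\sigma^2}\,\Ni\ge2q\Big(\nu\sum_jY_j^2+\sum_jW_jY_j\Big).
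\end{equation}
We have $U_j=L(X_j-z)_+$. By \eqref{eq:kkt}, $(X,U)$ therefore solves the recursion of Lemma~\ref{lem:iid} at $q=1$. Hence $(Y_j,W_j)\to(X_j,U_j)$ for each $j$ as $\eta\downarrow0$. Fatou's lemma gives $\liminf\sum_jW_jY_j\ge\sum_jU_jX_j$.

Fix $z'\in(0,z)$, and choose $j_0$ with $X_{j_0},X_{j_0+1}>z'$. The same inequalities hold for $Y$ when $\eta$ is small. Let $\ell\in(0,1)$ be the positive root of $\ell^2=a_1\ell+a_2$. Since $Y_j\ge\min\{z,\,a_1Y_{j-1}+a_2Y_{j-2}\}$, induction gives $Y_{j_0+n}\ge z'\ell^n$. Moreover $\nu=(1-\ell)(1+a_2/\ell)$, so $\nu/(1-\ell^2)\to(1+b)/2$. Letting $z'\uparrow z$, we obtain $\liminf\nu\sum_jY_j^2\ge(1+b)z^2/2$.

By \eqref{eq:value}, the right side of \eqref{eq:iidlower} has lower limit at least $\kappa$. This matches Step 3. \qed

\subsection*{Proof of Remark~\ref{rem:smooth}}
The only non-quadratic examples above lie on $\cH$, have bounded errors, and take $h$ to be the indicator of a cone $K$. Replace $h$ by $\operatorname{dist}(\cdot,K)^2/(2\epsilon)$, which has a Lipschitz gradient. Its proximal map is $y\mapsto(P_Ky+\epsilon y)/(1+\epsilon)$, and this is within $\epsilon\|y\|$ of $P_Ky$. By Lemma~\ref{lem:track}, the trajectory changes by $O(\epsilon)$ uniformly in time. \qed

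\end{document}
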